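\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\def\Re{{\mathfrak{Re}}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Tf}{{\mathcal T}}
\newcommand{\h}{{\mathsf H}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Xp}{{\mathbb X^{>}}}
\newcommand{\Xm}{{\mathbb X_\mu}}
\newcommand{\sym}{\mathop{\mathsf{sym}}\nolimits}
\newcommand{\tr}{\mathop{\mathsf{trace}}\nolimits}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\eig}{\mathop{\mathsf{eig}}\nolimits}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Port-Hamiltonian representations\\ with prescribed dissipation spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

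\begin{document}
\maketitle

\begin{abstract}
A minimal passive system typically has many normalized port-Hamiltonian representations, and several standard criteria for choosing one are functions of the eigenvalues of its dissipation matrix. We ask which lists of eigenvalues occur. For systems with one port we prove that the ordered lists form a convex set, and that every nonnegative list that majorizes an attainable one is attainable. Such a list is realized by the solutions of largest and of smallest determinant of a majorization constraint. These solutions are unique, are real for real data, and generalize the extremal solutions of the Kalman-Yakubovich-Popov inequality. We also determine the strictly passive one-ports for which a single representation is optimal for all Schur-concave criteria. Convexity can fail for two ports. For $m$ ports, a nonnegative list that majorizes an attainable one can still be realized up to a shift of $m-1$ in the indices.
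\end{abstract}

\section{Introduction}

Let $\M=\{A,B,C,D\}$ be a minimal model of a passive system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $x(t)\in\mathbb C^n$ and $u(t),y(t)\in\mathbb C^m$, where $n,m\ge1$, and with transfer function $\Tf(s)=D+C(sI-A)^{-1}B$. Every positive definite solution $X$ of the Kalman-Yakubovich-Popov linear matrix inequality (KYP-LMI) provides coordinates in which \eqref{sys} is a port-Hamiltonian (pH) system with stored energy $\frac12\|x\|^2$. In these coordinates the dissipated power is a positive semidefinite form in $(x,u)$. We call the ordered list of its $n+m$ eigenvalues the \emph{dissipation spectrum} of the representation.

Beattie, Mehrmann and Van Dooren \cite{BMV} proposed to compare representations through such eigenvalues. The smallest one is a guaranteed passivity margin, and their product defines the port-Hamiltonian barrier function of \cite{BMV}. Mehrmann and Van Dooren \cite{MV} then maximized the smallest eigenvalue and showed that this gives the best passivity radius among all realizations; for descriptor systems see \cite{BPV}. The number of nonzero eigenvalues is the number of resistors in a network synthesis. It is smallest at the extremal solutions of the KYP-LMI \cite{W71,W72}, and for $m=1$ one resistor suffices, as in Darlington's synthesis \cite{Dar}.

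Each of these results optimizes one function of the dissipation spectrum. Here we ask for the whole range: \emph{which dissipation spectra does a given transfer function admit?} We are not aware of earlier work on this question. Its closest relative concerns a matrix without ports. If only the eigenvalues of a matrix are prescribed, then the possible spectra of its Hermitian part are the vectors that majorize the real parts of these eigenvalues, by theorems of Fan \cite{Fan}, Amir-Mo\'ez and Horn \cite{AH}, and Mirsky \cite{Mir}. Prescribing a transfer function is more restrictive, and we will see that the answer is in general not a polyhedron.

Our main result is that for one-ports ($m=1$) the attainable spectra nevertheless form a convex set, and that this set is closed under passing to a nonnegative majorizing vector. Thus dissipation can be concentrated in any prescribed way without changing the input-output behavior. To realize a spectrum $\mu$, we relax the equation for $X$ to a majorization constraint and take an extremal solution. We show that the relaxation is then exact. For $\mu=(\mu_1,0,\dots,0)$ this is the classical fact that the extremal solutions of the Riccati inequality solve the Riccati equation.

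Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:extremal} we study extremal solutions for any number of ports, and in Section~\ref{sec:oneport} we derive the convexity theorems for one-ports. Section~\ref{sec:optimal} describes when all quality functions agree on a best representation. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists some open questions.

\section{Dissipation spectra and majorization}\label{sec:prelim}

We write $\mathbb H_n$ for the Hermitian $n\times n$ matrices, $\sym(M)=\frac12(M+M^\h)$, and $\eig(H)$ for the vector of eigenvalues of a Hermitian matrix $H$ in decreasing order. We put $N=n+m$, and $\hat T=\diag(T,I_m)$ for an $n\times n$ matrix $T$.

\subsection{Normalized port-Hamiltonian representations}

In terms of the system matrix $\Sy$, the KYP-LMI reads
\[
W(X):=\hat X\Sy+\Sy^\h\hat X\ge0,\qquad
\Sy:=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix}.
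\]
Let $\Xp$ be the set of its solutions $X>0$. \emph{Throughout, $\M$ is minimal and passive}, so that $\Xp\neq\emptyset$ \cite{W72}. We call $\M$ \emph{strictly passive} if $W(X)>0$ for some $X>0$. This is assumed only where stated; in particular, $D=0$ is allowed.

The minimal realizations of $\Tf$ have the system matrices $\Sy_T=\hat T\Sy\hat T^{-1}$ with $T$ invertible. Each can be written as
\begin{equation}\label{ph}
\dot x=(J-R)x+(G-K)u,\qquad y=(G+K)^\h x+Du,
\end{equation}
where $J=-J^\h$ and, with $X=T^\h T$,
\begin{equation}\label{diss}
\begin{bmatrix}R&K\\ K^\h&\sym(D)\end{bmatrix}=\sym(\Sy_T)=\tfrac12\hat T^{-\h}W(X)\hat T^{-1}.
\end{equation}
We call \eqref{diss} the \emph{dissipation matrix} and $R$ the \emph{damping matrix}. The realization \eqref{ph} is a \emph{normalized pH representation} if \eqref{diss} is positive semidefinite, that is, if $X\in\Xp$. The matrix $X$ determines $T$ up to a unitary left factor, so it determines the eigenvalues of \eqref{diss} and of $R$.

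\begin{definition}
For $X>0$ let $\D(X):=\sym(\Sy_{X^{1/2}})$. The \emph{dissipation spectrum} is $\lambda(X):=\eig\D(X)\in\mathbb R^N$, and $r(X):=\eig R\in\mathbb R^n$ is the spectrum of the leading block of $\D(X)$. The attainable sets are
\[
\Lambda:=\{\lambda(X)\mid X\in\Xp\},\qquad \Lambda_R:=\{r(X)\mid X\in\Xp\}.
\]
\end{definition}

Both sets depend only on $\Tf$. Since $\Sy_T$ is similar to $\Sy$, we have
\begin{equation}\label{traces}
\sum_j\lambda_j(X)=\tau:=\Re\tr\Sy,\qquad
2\|\lambda(X)\|_2^2=\|\Sy_T\|_F^2+\Re\tr\Sy^2 .
\end{equation}
Hence $\Lambda$ lies in the simplex
\[
\Sigma:=\{\mu\in\mathbb R^N\mid \mu_1\ge\dots\ge\mu_N\ge0,\ \mu_1+\dots+\mu_N=\tau\}.
\]

\subsection{Majorization}

For a decreasingly ordered vector $\mu$ let $s_k(\mu)=\mu_1+\dots+\mu_k$ and $s_0(\mu)=0$. One says that $\mu$ \emph{majorizes} $\lambda$, written $\lambda\prec\mu$, if $s_k(\lambda)\le s_k(\mu)$ for all $k$ and the total sums agree. In that case $\|\lambda\|_2\le\|\mu\|_2$, with equality only for $\lambda=\mu$.

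We use three further standard facts about $H,Y\in\mathbb H_N$, see \cite{Bha}. By Ky Fan's principle, $s_k(\eig H)$ is the maximum of $\tr(PH)$ over the orthogonal projectors $P$ of rank $k$. By Schur's theorem, $\eig H$ majorizes the ordered diagonal of $H$. Finally, $\tr(YH)\le(\eig Y)^\tp\eig H$.

For $\mu\in\Sigma$ we define the relaxed solution set
\[
\Xm:=\{X>0\mid\lambda(X)\prec\mu\}.
\]
It is contained in $\Xp$, because $\lambda\prec\mu$ implies $\lambda_N\ge\mu_N$. For $\mu=(\tau,0,\dots,0)$ it is equal to $\Xp$.

\section{Extremal solutions of the majorization constraint}\label{sec:extremal}

\subsection{The set $\Xm$}

\begin{lemma}\label{lem:compact}
The sets $\Xm$, and in particular $\Xp$, are compact.
\end{lemma}
\begin{proof}
Let $X\in\Xm$ and $T=X^{1/2}$. By \eqref{traces} and $\|\lambda(X)\|_2\le\|\mu\|_2$, the matrix $\Sy_T$ is bounded independently of $X$. So are $TA^kB$ and $CA^kT^{-1}$ for $0\le k<n$. By minimality, $T$ and $T^{-1}$ are bounded. The claim follows since $\lambda(X)$ is continuous.
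\end{proof}

Given $X_0,X_1>0$, choose an invertible $T$ and a real diagonal $\Delta$ with $X_0=T^\h T$ and $X_1=T^\h e^{2\Delta}T$. The curve
\begin{equation}\label{geo}
X_t:=T^\h e^{2t\Delta}T,\qquad 0\le t\le1,
\end{equation}
is the usual geodesic of positive definite matrices, and $\log\det X_t$ is affine in $t$. Convexity along such curves is a known tool in matrix scaling and balancing, see \cite{Hel,SO}. We need it in the following form.

\begin{lemma}\label{lem:geo}
Along \eqref{geo} we have
\[
\lambda(X_t)\prec(1-t)\lambda(X_0)+t\lambda(X_1),\qquad
r(X_t)\prec(1-t)r(X_0)+t\,r(X_1).
\]
In particular, $X_0,X_1\in\Xm$ implies $X_t\in\Xm$. If $X_0\ne X_1$, then $\|\lambda(X_t)\|_2^2$ is strictly convex in $t$.
\end{lemma}
\begin{proof}
Let $\Delta_0=\diag(\Delta,0_m)=\diag(\delta_1,\dots,\delta_N)$ and $F(\zeta)=e^{\zeta\Delta_0}\Sy_Te^{-\zeta\Delta_0}$. This function is entire and bounded for $0\le\Re\,\zeta\le1$. The matrix $F(t+\imath\omega)$ is unitarily similar to $F(t)$, so its Hermitian part has the spectrum $\lambda(X_t)$.

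Fix $t$ and $k$, and choose an orthogonal projector $P$ of rank $k$ such that $\Re\tr(PF(t))=s_k(\lambda(X_t))$. By Ky Fan's principle, $\Re\tr(PF(\zeta))\le s_k(\lambda(X_j))$ on the lines $\Re\,\zeta=j$, $j=0,1$. The three lines theorem, applied to $\exp\tr(PF(\zeta))$, gives
\[
s_k(\lambda(X_t))\le(1-t)s_k(\lambda(X_0))+t\,s_k(\lambda(X_1)).
\]
The total sums are constant, which proves the first relation. The same argument applied to the leading $n\times n$ block of $F$ proves the second.

By \eqref{traces}, $2\|\lambda(X_t)\|_2^2$ differs by a constant from $\sum_{i,j}|(\Sy_T)_{ij}|^2e^{2t(\delta_i-\delta_j)}$. This sum is strictly convex unless $\Delta_0$ commutes with $\Sy_T$. In the latter case $\Delta$ commutes with $TAT^{-1}$ and $\Delta TB=0$, so controllability gives $\Delta=0$.
\end{proof}

Next we compute the effect of rescaling a single state direction.

\begin{lemma}\label{lem:der}
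Let $g:\mathbb H_N\to\mathbb R$ be invariant under unitary similarity and differentiable at $\D(X)$, with gradient $Y\in\mathbb H_N$. Let $T=X^{1/2}$, $x\in\mathbb C^n$, $z=[x^\tp,0]^\tp\in\mathbb C^N$ and $X(t)=Te^{2txx^\h}T$. Then
\[
\frac{d}{dt}\,g(\D(X(t)))\Big|_{t=0}=\Re\, z^\h(\Sy_TY-Y\Sy_T)z .
\]
In particular, the derivative vanishes if $z$ is an eigenvector of $Y$.
\end{lemma}
\begin{proof}
The matrix $\D(X(t))$ is unitarily similar to $\sym(e^{tzz^\h}\Sy_Te^{-tzz^\h})$. The derivative is therefore $\Re\tr\big(Y(zz^\h\Sy_T-\Sy_Tzz^\h)\big)$.
\end{proof}

\subsection{Active constraints at an extremal solution}

We call $X\in\Xm$ \emph{extremal} if no other $X'\in\Xm$ satisfies $X'\ge X$, or if no other $X'\in\Xm$ satisfies $X'\le X$. Every maximizer or minimizer of $\det X$ or of $\tr X$ on $\Xm$ is extremal. By Lemma~\ref{lem:compact}, extremal elements exist whenever $\Xm\ne\emptyset$.

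\begin{theorem}\label{thm:tight}
Let $\M$ be minimal and passive with $m$ ports, let $\mu\in\Sigma$, and let $X$ be an extremal element of $\Xm$. Then there are indices $0=k_0<k_1<\dots<k_q=N$ such that
\begin{equation}\label{tight}
k_i-k_{i-1}\le m\quad\mbox{and}\quad s_{k_i}(\lambda(X))=s_{k_i}(\mu),\qquad i=1,\dots,q .
\end{equation}
Consequently,
\begin{equation}\label{shift}
\mu_{\min(j+m-1,N)}\le\lambda_j(X)\le\mu_{\max(j-m+1,1)},\qquad j=1,\dots,N.
\end{equation}
\end{theorem}

The idea is that a Lagrange multiplier for the constraint cannot have an eigenvalue of multiplicity larger than $m$. Links between eigenvalue multiplicities and convexity are familiar from joint numerical ranges \cite{GJK,Poo}. Since $\Xm$ may have no interior, we construct the multipliers with a penalty function.

\medskip
\begin{proof}
Call a vector $\nu\prec\mu$ \emph{tight} if \eqref{tight} holds, with $\nu$ in place of $\lambda(X)$, for some choice of indices. There are finitely many choices, so the tight vectors form a closed set.

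The set $\mathcal C=\{H\in\mathbb H_N\mid\eig H\prec\mu\}$ is compact and invariant under unitary similarity, and it is convex by Ky Fan's principle. Let $\pi(H)$ be the point of $\mathcal C$ nearest to $H$ in the Frobenius norm. Then
\[
g(H):=\tfrac12\|H-\pi(H)\|_F^2
\]
is invariant under unitary similarity and continuously differentiable, with gradient $H-\pi(H)$.

\emph{Step 1: penalization.} After a change of state coordinates we may assume that the given extremal element is $I$. Suppose first that no other element of $\Xm$ is $\ge I$. For $p=1,2,\dots$ let $f_p(X)=\frac1p\log\tr X^{-p}$. Then $f_p(X)\ge-\log\lambda_{\min}(X)$, and the gradient $-X^{-p-1}/\tr X^{-p}$ of $f_p$ is negative definite. Let $X_p$ minimize
\[
\phi_p(X):=f_p(X)+p\,g(\D(X))
\]
on the ball $\|X-I\|_2\le\frac12$ in $\mathbb H_n$. Comparison with $X=I$ gives
\[
-\log\lambda_{\min}(X_p)+p\,g(\D(X_p))\le\frac{\log n}{p}.
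\]
The first term is bounded, so $g(\D(X_p))\to0$. Every accumulation point of $(X_p)$ therefore lies in $\Xm$, and by the same inequality it is $\ge I$. Hence $X_p\to I$, and for large $p$ the matrix $X_p$ is a stationary point of $\phi_p$.

If instead no other element of $\Xm$ is $\le I$, we take $f_p(X)=\frac1p\log\tr X^p\ge\log\lambda_{\max}(X)$, whose gradient is positive definite, and reach the same conclusion.

\emph{Step 2: multiplicities.} Fix a large $p$, and put $H=\D(X_p)$ and $Y=H-\pi(H)$. Suppose that $Y$ has an eigenspace of dimension larger than $m$. This eigenspace contains a vector $z=[x^\tp,0]^\tp$ with $x\neq0$. Consider the corresponding curve through $X_p$ from Lemma~\ref{lem:der}. At $t=0$ the derivative of $g(\D(X(t)))$ is zero. The derivative of $f_p(X(t))$ is not zero, since $\dot X(0)=2X_p^{1/2}xx^\h X_p^{1/2}$ is positive semidefinite and nonzero. This contradicts stationarity. Thus every eigenvalue of $Y$ has multiplicity at most $m$.

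\emph{Step 3: complementarity.} Let $\eta=\eig Y$ and $\nu=\eig\pi(H)$. By the characterization of nearest points, $\pi(H)$ maximizes $\tr(YH')$ over $H'\in\mathcal C$. The set $\mathcal C$ contains the matrix with eigenvalues $\mu$ and with the same ordered eigenvectors as $Y$. Hence $\eta^\tp\mu\le\tr(Y\pi(H))\le\eta^\tp\nu$, and summation by parts gives
\[
\sum_{k=1}^{N-1}(\eta_k-\eta_{k+1})\big(s_k(\mu)-s_k(\nu)\big)\le0 .
\]
All terms are nonnegative, so $s_k(\nu)=s_k(\mu)$ whenever $\eta_k>\eta_{k+1}$. By Step~2, $\nu$ is tight. As $p\to\infty$ we have $\pi(\D(X_p))\to\D(I)$, so $\lambda(I)$ is tight. This proves \eqref{tight}.

Finally, write $\lambda=\lambda(X)$. Equality of the partial sums at $k_{i-1}$ and at $k_i$, together with $\lambda\prec\mu$, gives
\begin{equation}\label{block}
\mu_{k_i}\le\lambda_{k_i}\le\lambda_j\le\lambda_{k_{i-1}+1}\le\mu_{k_{i-1}+1}\qquad\mbox{for }k_{i-1}<j\le k_i,
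\end{equation}
and \eqref{shift} follows.
\end{proof}

The bound $m$ in \eqref{tight} cannot be lowered for any system with $\sym(D)>0$. Indeed, every dissipation matrix then has rank at least $m$, so for $\mu=(\tau,0,\dots,0)$ we must have $k_1\ge m$.

For some $\mu$ the set $\Xm$ is described by an LMI. This gives a two-sided analogue of the Riccati equation.

\begin{corollary}\label{cor:two}
Let $0\le a<b$, and suppose that
\begin{equation}\label{twosided}
2a\hat X\le W(X)\le2b\hat X,\qquad X>0,
\end{equation}
is solvable. Then, at any solution of largest trace, at least $n$ of the $n+m$ entries of $\lambda(X)$ belong to $\{a,b\}$.
\end{corollary}
\begin{proof}
Since $Na\le\tau\le Nb$, there is a vector $\mu=(b,\dots,b,c,a,\dots,a)\in\Sigma$ with $a\le c\le b$. An ordered vector with sum $\tau$ has all entries in $[a,b]$ if and only if it is majorized by $\mu$. So \eqref{twosided} describes $\Xm$. The vector $\mu$ is constant, with value $a$ or $b$, on every block $k_{i-1}<j\le k_i$ except possibly the one containing the position of $c$. That block has length at most $m$, and \eqref{block} gives $\lambda_j(X)=\mu_j$ on the others.
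\end{proof}

\section{The attainable spectra of a one-port}\label{sec:oneport}

\subsection{The dissipation matrix}

For $m=1$ the two bounds in \eqref{shift} coincide. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\M$ be minimal and passive with $m=1$.
\begin{enumerate}
\item[(i)] If $\lambda\in\Lambda$, $\mu\in\Sigma$ and $\lambda\prec\mu$, then $\mu\in\Lambda$.
\item[(ii)] The set $\Lambda$ is compact and convex.
\item[(iii)] For $\mu\in\Lambda$, the determinant has a unique maximizer $X_+(\mu)$ and a unique minimizer $X_-(\mu)$ on $\Xm$, and $\lambda(X_\pm(\mu))=\mu$.
\item[(iv)] If $\M$ is real, then so are $X_\pm(\mu)$. Thus every $\mu\in\Lambda$ is attained by a real normalized pH representation.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The set $\Xm$ is nonempty, so it has an extremal element $X$. Theorem~\ref{thm:tight} gives $\lambda(X)=\mu$.

(ii) Compactness follows from Lemma~\ref{lem:compact}. Let $X_0,X_1\in\Xp$ and $\mu=(1-t)\lambda(X_0)+t\lambda(X_1)\in\Sigma$. By Lemma~\ref{lem:geo} we have $X_t\in\Xm$, and (i) gives $\mu\in\Lambda$.

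(iii) Every maximizer is extremal and hence has the spectrum $\mu$. If $X_0\ne X_1$ were two maximizers, then every $X_t$ would lie in $\Xm$ and have the same determinant. Thus $\lambda(X_t)=\mu$ for all $t$, which contradicts the strict convexity in Lemma~\ref{lem:geo}. The same argument applies to minimizers.

(iv) For real $\M$ we have $\lambda(\overline X)=\lambda(X)$ and $\det\overline X=\det X$. The claim follows from uniqueness.
\end{proof}

At the vertex $\mu=(\tau,0,\dots,0)$ of $\Lambda$, the matrices $X_\pm(\mu)$ are the classical extremal solutions of the KYP-LMI. Other special cases can be stated without reference to majorization.

\begin{corollary}
Let $m=1$ and $\xi=\max_{X\in\Xp}\lambda_N(X)$.
\begin{enumerate}
\item[(i)] The $n$ smallest eigenvalues of the dissipation matrix can be assigned arbitrarily in $[0,\xi]$.
\item[(ii)] Let $\tau>0$ and $1\le k\le N$. Some normalized pH representation has exactly $k$ nonzero dissipation eigenvalues, all of them equal, if and only if $0\le W(X)\le(2\tau/k)\hat X$ has a solution $X>0$.
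\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\lambda\in\Lambda$ with $\lambda_N=\xi$. Given $\xi\ge\mu_2\ge\dots\ge\mu_N\ge0$, let $\mu_1=\tau-\mu_2-\dots-\mu_N$. Since $\mu_j\le\lambda_j$ for $j\ge2$, we have $\mu\in\Sigma$ and $\lambda\prec\mu$. For (ii), the LMI describes $\Xm$ for the vector $\mu\in\Sigma$ with $k$ entries $\tau/k$. In both cases Theorem~\ref{thm:main}(i) applies.
\end{proof}

The number $\xi$ is the optimal passivity radius studied in \cite{MV}.

\begin{remark}{\rm
The proofs of Theorems~\ref{thm:tight} and~\ref{thm:main} use nonnegativity only to keep $X$ in $\Xp$ and to make $\Lambda$ compact. For any minimal model with $m=1$, passive or not, they show that $\{\lambda(X)\mid X>0\}$ is convex and contains every ordered vector that majorizes one of its points. Since
\[
s+\Tf(s)=\det(sI+\Sy)/\det(sI-A),
\]
this is a statement about matrices with two prescribed spectra. Fix the eigenvalues of a complex matrix of order $n+1$ and those of its leading submatrix of order $n$, with no value common to the two lists. Then the possible ordered spectra of its Hermitian part form a convex set.
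}\end{remark}

\subsection{The damping matrix}

In \cite{BMV} the eigenvalues of $R$ serve to measure robust stability. They obey the same laws.

\begin{theorem}\label{thm:R}
Let $\M$ be minimal and passive with $m=1$. Let $X\in\Xp$, and let $R'\in\mathbb H_n$ be any positive semidefinite matrix with $r(X)\prec\eig R'$. Then $\Tf$ has a normalized pH representation \eqref{ph} with $R=R'$, which can be chosen real if $\M$ and $R'$ are real. Moreover, $\Lambda_R$ is convex.
\end{theorem}
\begin{proof}
For $\epsilon>0$ the model $\{A,\epsilon B,\epsilon C,\epsilon^2D\}$ is minimal. Its dissipation matrices arise from those of $\M$ by congruence with $\diag(I_n,\epsilon)$. It therefore has the same set $\Xp$. As $\epsilon\to0$, its dissipation spectra $\lambda^\epsilon(\cdot)$ converge to $(r(\cdot),0)$ uniformly on $\Xp$. Their sum is $\tau_\epsilon=\tr R'+\epsilon^2\Re\,D\ge\tr R'$.

Let $\mu=(\eig R',0)$. The sequence
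\[
c_k=\max\{s_k(\lambda^\epsilon(X)),\,s_k(\mu)\},\qquad k=0,\dots,N,
\]
is nondecreasing, with $c_0=0$ and $c_N=\tau_\epsilon$. Let $\mu^\epsilon$ be the vector of increments of its least concave majorant. Then $\mu^\epsilon$ is ordered and nonnegative, and it majorizes $\lambda^\epsilon(X)$. As $\epsilon\to0$, the sequence $c_k$ tends to the concave sequence $s_k(\mu)$, so $\mu^\epsilon\to\mu$.

By Theorem~\ref{thm:main} there is $X_\epsilon\in\Xp$ with $\lambda^\epsilon(X_\epsilon)=\mu^\epsilon$, and it can be taken real if $\M$ is real. An accumulation point $X'\in\Xp$ of these matrices as $\epsilon\to0$ satisfies $r(X')=\eig R'$. A unitary change of coordinates, orthogonal in the real case, then gives $R=R'$.

Convexity follows as before. If $X_0,X_1\in\Xp$, then Lemma~\ref{lem:geo} gives $X_t\in\Xp$ and $r(X_t)\prec(1-t)r(X_0)+t\,r(X_1)$, so the right-hand side is attained.
\end{proof}

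For example, if a one-port has a representation with uniform damping $R=\alpha I$, then \emph{every} positive semidefinite matrix of trace $n\alpha$ is the damping matrix of one of its representations.

\section{Optimal representations}\label{sec:optimal}

A quality function on $\Sigma$ is \emph{Schur-concave} if it does not increase when its argument is replaced by a majorizing vector. Examples are $\lambda_N$, the product $\prod_j\lambda_j$, and $-\lambda_1$. We call $\mu\in\Lambda$ \emph{efficient} if it majorizes no other element of $\Lambda$. Every $\mu\in\Lambda$ majorizes an efficient spectrum, which is obtained by minimizing $\|\lambda(X)\|_2$ on $\Xm$. To maximize a Schur-concave function it is therefore enough to consider efficient spectra. For $m=1$ they also determine $\Lambda$, by Theorem~\ref{thm:main}(i).

\subsection{Efficient spectra}

If $\M$ is real and $m=1$, then $\Sy^\tp$ is the system matrix of another minimal realization of $\Tf$. Hence there is a unique invertible $Z$ with $\hat Z\Sy=\Sy^\tp\hat Z$, and $Z$ is real and symmetric.

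\begin{corollary}\label{cor:eff}
Let $m=1$. A spectrum $\mu\in\Lambda$ is efficient if and only if $\lambda(X)=\mu$ has exactly one solution $X$. If $\M$ is real, this solution is real and satisfies $X=ZX^{-1}Z$.
\end{corollary}
\begin{proof}
If $X_0\ne X_1$ are solutions, then by Lemma~\ref{lem:geo} the vector $\lambda(X_{1/2})\prec\mu$ has a smaller norm than $\mu$, so $\mu$ is not efficient. If the solution is unique, then $X_+(\mu)=X_-(\mu)$. The determinant is then constant on $\Xm$, so $\Xm$ is a single point by Theorem~\ref{thm:main}(iii), and $\mu$ is efficient.

For real $\M$ the solution is real by Theorem~\ref{thm:main}(iv). With $T=X^{-1/2}Z$ we have $\Sy_T=(\Sy_{X^{1/2}})^\h$. Thus $T^\h T=ZX^{-1}Z$ is a solution as well, and so it equals $X$.
\end{proof}

The identity $X=ZX^{-1}Z$ characterizes the reciprocal passive realizations, whose existence is classical \cite{W72}. For real one-ports, every efficient representation is therefore of this kind.

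\subsection{When all quality functions agree}

One representation is optimal for all Schur-concave functions if and only if $\Lambda$ has a \emph{least element}, that is, an element majorized by all others. We say that a rational function has \emph{positive residues} if all its poles are simple and all its residues are positive real numbers.

\begin{theorem}\label{thm:least}
Let $\M$ be minimal and passive with $m=1$, and consider the following conditions.
\begin{enumerate}
\item[(a)] The function $\Tf(s)$ has positive residues.
\item[(b)] For some $\theta\in\mathbb R$, the function $1/(s-\imath\theta+\Tf(s))$ has positive residues.
\end{enumerate}
If one of them holds, then $\Lambda=\{\mu\in\Sigma\mid\lambda^0\prec\mu\}$. Here $\lambda^0\in\Sigma$ consists of the numbers $-\Re\,p$, where $p$ runs through the poles of the function in question, and in case (a) also of $\Re\,D$.

Conversely, if $\M$ is strictly passive and $\Lambda$ has a least element, then (a) or (b) holds.
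\end{theorem}
\begin{proof}
Let $e$ be the last unit vector of $\mathbb C^N$. A Schur complement computation gives
\begin{equation}\label{weyl}
e^\h(sI+\Sy-\imath\theta ee^\h)^{-1}e=\frac1{s-\imath\theta+\Tf(s)} .
\end{equation}

In case (a), $\Tf$ has a minimal realization with diagonal $A$ and $C=B^\h$. Its dissipation matrix is diagonal, with spectrum $\lambda^0$. In any other minimal realization we can make $A$ triangular by a unitary change of coordinates. The diagonal of the dissipation matrix then consists of the entries of $\lambda^0$, so $\lambda^0\prec\lambda(X)$ by Schur's theorem.

In case (b), the function has degree $N$ and equals $\sum_{j=1}^Nc_j/(s-p_j)$ with $c_j>0$ and $\sum_jc_j=1$. Let $U$ be unitary with last column $(\sqrt{c_j})_j$. By \eqref{weyl}, the matrix $\imath\theta ee^\h-U^\h\diag(p_j)U$ is the system matrix of a realization of $\Tf$ of order $n$. Its dissipation spectrum is $\lambda^0$. For every $T$, the matrix $\Sy_T-\imath\theta ee^\h$ has the eigenvalues $-p_j$ and the Hermitian part $\sym(\Sy_T)$. Unitary triangularization again gives $\lambda^0\prec\lambda(X)$.

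In both cases passivity forces $\lambda^0\ge0$, so $\lambda^0\in\Lambda$. The formula for $\Lambda$ now follows from Theorem~\ref{thm:main}(i).

For the converse, choose coordinates in which the least element is $\lambda(I)$. Strict passivity gives $\lambda_N(I)>0$, so $I$ is an interior point of $\Xp$. Write $\Sy=H+V$ with $H=\D(I)$ and $V=-V^\h$. Let $P_1,\dots,P_q$ be the spectral projectors of $H$, ordered by decreasing eigenvalues. If $k$ is the rank of $P_1+\dots+P_i$, then $s_k\circ\eig$ is differentiable at $H$ with gradient $P_1+\dots+P_i$, and $X=I$ minimizes $s_k(\lambda(X))$ on $\Xp$. Applying Lemma~\ref{lem:der} and taking differences, we obtain
\[
z^\h(VP_i-P_iV)z=0\qquad\mbox{for all }z\perp e\mbox{ and all }i.
\]
The matrix $VP_i-P_iV$ is Hermitian, so its leading $n\times n$ block vanishes. Hence
\begin{equation}\label{ranktwo}
VP_i-P_iV=ev_i^\h+v_ie^\h\qquad\mbox{for some }v_i\in\mathbb C^N .
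\end{equation}

Suppose first that $e$ is an eigenvector of $H$. Then $K=0$, that is, $C=B^\h$, and all $P_i$ are block diagonal. The leading blocks of \eqref{ranktwo} show that $J$ commutes with $R$. Thus $A$ is normal, and $\Tf(s)=D+B^\h(sI-A)^{-1}B$ satisfies (a).

Otherwise put $w_i=P_ie$ and $\mathcal I=\{i\mid w_i\ne0\}$. For $i\in\mathcal I$ both $w_i$ and $e-w_i$ are nonzero. The compressions of the left side of \eqref{ranktwo} to the range and to the kernel of $P_i$ vanish. An identity $wv^\h+vw^\h=0$ with $w\neq0$ forces $v\in\imath\mathbb Rw$. Therefore $v_i\in\imath\mathbb Rw_i+\imath\mathbb R(e-w_i)$. Adding an imaginary multiple of $e$ to $v_i$ does not change \eqref{ranktwo}, so we may take $v_i=-\imath\theta_iw_i$ with $\theta_i\in\mathbb R$. Then \eqref{ranktwo} says that $V-\imath\theta_iee^\h$ commutes with $P_i$. For distinct $i,j\in\mathcal I$ it follows that
\[
\imath\theta_iw_jw_i^\h=P_jVP_i=\imath\theta_jw_jw_i^\h ,
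\]
so all $\theta_i$ have a common value $\theta$.

The projector $P=\sum_{i\in\mathcal I}P_i$ satisfies $Pe=e$ and therefore commutes with $\Sy$. Its kernel is an $\Sy$-invariant subspace of $e^\perp$, which is zero by observability. Hence $\mathcal I=\{1,\dots,q\}$, and $V-\imath\theta ee^\h$ commutes with $H$. Thus $\Sy-\imath\theta ee^\h$ is normal, and (b) follows from \eqref{weyl}.
\end{proof}

\section{Examples}\label{sec:ex}

Our first example shows that $\Lambda$ need not be a polytope. The transfer function
\[
\Tf(s)=12+\frac{64}{(s+5)^2}
\]
has $\tau=22$ and, for every $a>0$, a minimal realization with
\[
\Sy(a)=\begin{bmatrix}5&2a&0\\0&5&\beta\\ \beta&0&12\end{bmatrix},\qquad
\beta=\sqrt{32/a},\qquad Z=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The real positive definite solutions of $X=ZX^{-1}Z$ are the matrices $\diag(t,1/t)$, and they only change the parameter $a$. By Corollary~\ref{cor:eff}, all efficient spectra occur in this family. The eigenvalues of $\sym\Sy(a)$ are $5-a$ and the roots
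\[
\ell_\pm(a)=\tfrac12\Big(17+a\pm\sqrt{(7-a)^2+64/a}\Big)
\]
of $\chi(\ell)=(\ell-5-a)(\ell-12)-16/a$. The spectrum is $(14,4,4)$ for $a=1$, so the system is strictly passive, and it is $(13,8,1)$ for $a=4$. Furthermore,
\[
\chi(4)=\frac{8(a-1)(a+2)}a,\quad \chi(13)=-\frac{(a-4)^2}a,\quad \chi(14)=-\frac{2(a-1)(a-8)}a .
\]

For $N=3$ and equal sums, $\lambda\prec\mu$ means $\lambda_1\le\mu_1$ and $\lambda_3\ge\mu_3$. If $a<1$, then $\ell_+>14$ and $\ell_-<4$, so the spectrum majorizes $(14,4,4)$. If $a>4$, then $\ell_+>13$ and $5-a<1$, so it majorizes $(13,8,1)$. For $1\le a\le4$ we have $\ell_-\ge4\ge5-a$. Theorem~\ref{thm:main} now gives
\[
\Lambda=\{\mu\in\Sigma\mid \mu_1\ge\ell_+(a)\mbox{ and }\mu_3\le5-a\mbox{ for some }a\in[1,4]\}.
\]
By Lemma~\ref{lem:geo}, $\ell_+$ is a convex function of $\log a$. Its only minimizer is $a=4$, so it decreases strictly on $[1,4]$. The efficient spectra thus form a curved arc on the boundary of $\Lambda$.

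Different criteria select different points of this arc. The smallest eigenvalue is largest at $a=1$, and the largest eigenvalue is smallest at $a=4$. The determinant $316-12a^2-80/a$, which corresponds to the port-Hamiltonian barrier of \cite{BMV}, is largest at $a=(10/3)^{1/3}$.

Our second example shows that convexity can fail for two ports. Let $n=1$, $m=2$ and
\[
\Sy=\begin{bmatrix}5/2&2&0\\0&1&0\\4&0&4\end{bmatrix},\qquad
\D(x)=\begin{bmatrix}5/2&\sqrt x&2/\sqrt x\\ \sqrt x&1&0\\2/\sqrt x&0&4\end{bmatrix}.
\]
Here $\det\D(x)=10-4x-4/x$ and $\Xp=[\frac12,2]$. The smallest eigenvalue vanishes only at the two endpoints, where $\|\lambda(x)\|_2^2=\frac{93}4+2x+8/x$ takes different values. Hence $\Lambda$ meets the plane $\mu_3=0$ in exactly two points and is not convex.

\section{Conclusion}\label{sec:concl}

For a minimal passive one-port, the spectra of the dissipation matrix form a convex set that is closed under passing to nonnegative majorizing vectors, and so do the spectra of the damping matrix. Each attainable dissipation spectrum has a distinguished pair of solutions $X_\pm(\mu)$, which coincide exactly when the spectrum is efficient.

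We have described $\Lambda$ explicitly only in the cases of Theorem~\ref{thm:least} and in the first example. It remains open whether its boundary can in general be read off from $\Tf$, as the optimal passivity radius can \cite{MV}. For several ports, Theorem~\ref{thm:tight} locates attainable spectra only up to a shift of the indices, and an exact description is missing. We have also not treated non-minimal or descriptor models.

\end{document}
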